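# A Weakly Polynomial Arrangement Method for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Koltun proposed solving linear programs by a walk on the graph of the arrangement of the constraint hyperplanes, since this graph has small diameter and good expansion. We show that such a walk reaches the optimum in a weakly polynomial number of steps, if it carries one weight per constraint and is not required to be monotone. Each pivot chooses a random line through the current vertex and moves to a random vertex on it. The weights bias this choice, and are updated multiplicatively from basic solutions at the visited vertices.

For a program with $n$ constraints, $d$ variables and a nondegenerate optimal basis, the walk finds that basis from any start in $O(n^2 d\log n\cdot L)$ expected pivots, where $L$ is the logarithm of a condition number. For integer data we remove the nondegeneracy assumption and also decide feasibility. After Frank–Tardos preprocessing, the expected number of pivots is then polynomial in $n$ and in the logarithm of a given bound on the subdeterminants of the constraint matrix. We do not obtain a strongly polynomial bound in general.

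## 1 Introduction

**Background.** We consider linear programs
$$\max\ cx \quad\text{subject to}\quad a_ix\le b_i,\quad 1\le i\le n, \tag{1}$$
with $x\in\mathbb R^d$. A pivoting algorithm keeps $d$ of the constraints tight and exchanges them one at a time. The simplex method does so inside the feasible polytope. No simplex rule is known to take polynomially many steps, even as a function of the bit length of the input. The known randomized rules are subexponential [14, 18]. Other analyses give bounds polynomial in the largest subdeterminant $\Delta$ of the constraint matrix [6, 10, 11], and $\Delta$ can be exponential in the input length.

Two recent results have changed the setting; see the account in [3]. Linear programming has a strongly polynomial algorithm [19], and the polynomial Hirsch conjecture is false [20]. The second result rules out a strongly polynomial pivot rule on the graph of the feasible polytope. It is natural to ask what pivoting can achieve on a larger graph.

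Koltun [17] proposed the graph of the arrangement of the hyperplanes $a_ix=b_i$. For hyperplanes in general position he proved that this graph has polynomial diameter and inverse polynomial conductance. His *arrangement method* walks on it while improving a fixed objective on an associated polytope. His first two open problems ask for a pivot rule with a polynomial bound, and for a direct treatment of optimization rather than feasibility. Hazan and Megiddo [13] then showed that the method is equivalent to the classical Phase I simplex method. As far as we know, the expansion of the arrangement graph has not been turned into a polynomial algorithm.

**The rescaled arrangement method.** Multiplying a constraint by a positive weight changes neither the program nor the arrangement. We use this freedom to steer a random walk. A pivot releases a uniformly random tight constraint, which leaves a line of the arrangement. It then moves to the point where this line meets a hyperplane $i$, chosen with probability proportional to the squared slope of the weighted constraint $i$ along the line. After every $O(d\log n)$ pivots, each weight is multiplied by a number between $1/3$ and $3$ computed from basic solutions at two visited vertices.

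The method stores no interior point and solves no least squares problem. Its only linear systems are those of the current basis, and it needs no feasible start. Between updates of the weights it remembers only the current basis, a counter, one normalizing number and the weights themselves. Each weight needs only $O(\log n)$ significant bits.

We prove two results. Throughout, the constraint matrix has rank $d<n$.

- For real data with a nondegenerate optimal basis, the method reaches that basis from any start after $O(n^2d\log n\cdot L)$ expected pivots (Theorem 4.5). Here $L$ is the logarithm of a condition number of the optimal basis. For integer data it is at most logarithmic in $n$ and in the largest subdeterminant of the input.
- For arbitrary integer data, variants of the walk find an optimal basis if one exists, and decide feasibility with a certificate (Theorem 4.7). After preprocessing $b$ and $c$, the expected number of pivots is polynomial in $n$ and $\log\Delta$, where $\Delta$ is a given bound on the subdeterminants of the constraint matrix.

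Each pivot traverses at most $n-d$ edges of the arrangement graph, so the walk has polynomial length in that graph as well. The dependence on $\Delta$ is logarithmic rather than polynomial as in [6, 10, 11], at the price of walking on a larger graph.

The proof scales the unknown optimal slacks up by the weights and the unknown optimal multipliers down by them. The sum of these scaled quantities decreases geometrically in expectation. Once it is small, most of the stationary measure of the walk sits on the optimal basis, and rapid mixing brings the walk there.

The results have three limits. The bound is not strongly polynomial in general. The walk is not monotone for Koltun's objective, so it answers a relaxed form of his first problem. Finally, the mere existence of a short walk is trivial, since one can solve the program by other means and then walk to the answer. The content of our theorems is that this local random walk finds the answer by itself.

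**Historical precedents.** Criss-cross methods also pivot through infeasible vertices; see [12]. Kelner and Spielman [16] gave a weakly polynomial simplex algorithm that walks on a sequence of perturbed and transformed auxiliary polytopes. Our walk stays on the lines of the given arrangement. Random walks guide the algorithms of Dyer and Frieze [10] and of Eisenbrand and Vempala [11]. Multiplicative reweighting of constraints goes back to Clarkson [5], whose algorithm solves a smaller linear program in each round.

We use two known tools. The first is that a least squares solution is an average of basic solutions, weighted by squared determinants [4]; Dereziński and Warmuth [8] studied the moments of this distribution. The second is rapid mixing of basis exchange for the same distribution, proved by Anari, Oveis Gharan and Rezaei [2] and sharpened in [1].

In expectation our update is a reweighted least squares step. It is therefore related to interior point methods [9, 15] and to the Physarum dynamics [21]. Following an unknown solution through a sequence of coordinate scalings is the idea of Chubanov's algorithm and its successors; see [7]. What we add is an update whose analysis needs no feasibility or centrality invariant. It tolerates the large noise that comes from using a single vertex in place of a projection.

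**Organization of this paper.** Section 2 collects the properties of random vertices that we need. Section 3 describes the method, Section 4 analyzes it, and Section 5 lists open problems.

## 2 Preliminaries

### 2.1 On Linear Programs, Bases, and Arrangements

Let $A$ be the $n\times d$ matrix with rows $a_1,\dots,a_n$. We assume that $A$ has rank $d$ and that $n>d\ge1$. The objective $c$ is a row vector. We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural.

A *basis* is a set $B$ of $d$ indices such that the submatrix $A_B$ with these rows is invertible. Its *vertex* is $x^B=A_B^{-1}b_B$ and its *slack vector* is $s^B=b-Ax^B$. Its *multiplier vector* $y^B\in\mathbb R^n$ is supported on $B$ and satisfies $A^{\mathsf T}y^B=c^{\mathsf T}$. Thus $s^B$ and $y^B$ have disjoint supports. The *tableau* of $B$ is $T^B=AA_B^{-1}$, with columns indexed by $B$.

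A basis is *optimal* if $s^B\ge0$ and $y^B\ge0$. If (1) has an optimal solution, then it has an optimal basis. An optimal basis is *nondegenerate* if $s^B_i>0$ for all $i\notin B$ and $y^B_j>0$ for all $j\in B$. In that case it is the only optimal basis.

A *pivot* replaces $B$ by a basis $B-j+i$; we allow $i=j$. Both vertices lie on the line on which the constraints of $B-j$ are tight. This line contains at most $n-d+1$ vertices of the arrangement. Hence a pivot is a path of at most $n-d$ edges in the arrangement graph. We do not assume general position.

Suppose that $B^*$ is a nondegenerate optimal basis, with slacks $s^*$, multipliers $y^*$ and tableau $T^*$. Define
$$\Phi_0=\sum_{i=1}^n(s_i^*+y_i^*),\qquad \Gamma=\max_{i\notin B^*,\ j\in B^*}\frac{|T^*_{ij}|}{s^*_i\,y^*_j},\qquad L=\log\bigl(2+\Gamma\Phi_0^2\bigr). \tag{2}$$
If the data are integers and all subdeterminants of $\begin{pmatrix}A&b\\c&0\end{pmatrix}$ are at most $K$ in absolute value, Cramer's rule gives $\Phi_0\le nK$ and $\Gamma\le K^3$. Hence $L=O(\log(nK))$.

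### 2.2 Properties of Random Vertices

Fix positive weights $w_1,\dots,w_n$. Put $W=\operatorname{diag}(w)$ and $\hat A=WA$. Let $P$ be the orthogonal projection onto the column space of $\hat A$, and let $Q=I-P$. By the Cauchy–Binet formula,
$$\mu_w(B)=\frac{\det(\hat A_B)^2}{Z},\qquad Z=\det(\hat A^{\mathsf T}\hat A),$$
is a probability distribution on bases. All expectations in this subsection are over $B\sim\mu_w$.

Define the matrix $\Pi_B$ by $\Pi_Bv=\hat A\hat A_B^{-1}v_B$, and put $r^B(v)=v-\Pi_Bv$. The *scaled* slacks and multipliers are
$$\hat s^B=Ws^B=r^B(Wb),\qquad \hat y^B=W^{-1}y^B.$$
Let $\bar y=\hat A(\hat A^{\mathsf T}\hat A)^{-1}c^{\mathsf T}$. Then $\hat y^B=\Pi_B^{\mathsf T}\bar y$. Set
$$\bar s=QWb,\qquad \rho^2=\|\bar s\|^2+\|\bar y\|^2 .$$
For every basis $B$ we have $\hat s^B=Wb-\hat Ax^B$ and $\hat A^{\mathsf T}\hat y^B=c^{\mathsf T}$. Therefore
$$Q\hat s^B=\bar s,\qquad P\hat y^B=\bar y. \tag{3}$$

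The next two lemmas are essentially known [4, 8]. We include the proofs.

**Lemma 2.1.** $\mathbb E\,\Pi_B=P$. *Consequently* $\mathbb E\,r^B(v)=Qv$ *for every* $v$, *and* $\mathbb E\,\hat s^B=\bar s$ *and* $\mathbb E\,\hat y^B=\bar y$.

*Proof.* Fix $v$, and let $\hat A^{(l)}$ be $\hat A$ with column $l$ replaced by $v$. By Cramer's rule and Cauchy–Binet,
$$\sum_B\det(\hat A_B)^2\,(\hat A_B^{-1}v_B)_l=\sum_B\det(\hat A_B)\det(\hat A^{(l)}_B)=\det(\hat A^{\mathsf T}\hat A^{(l)}).$$
Sets that are not bases contribute zero to the middle sum. The last matrix is $\hat A^{\mathsf T}\hat A$ with column $l$ replaced by $\hat A^{\mathsf T}v$. A second use of Cramer's rule gives
$$\mathbb E\,\hat A_B^{-1}v_B=(\hat A^{\mathsf T}\hat A)^{-1}\hat A^{\mathsf T}v.$$
Multiplying by $\hat A$ proves the first claim. The others follow, using $P^{\mathsf T}=P$ and $P\bar y=\bar y$. □

**Lemma 2.2.** *For every vector $v$ and every index $i$,*
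$$\mathbb E\,r^B_i(v)^2\le\|Qv\|^2,\qquad \mathbb E\,\|r^B(v)\|^2\le(d+1)\|Qv\|^2,$$
$$\mathbb E\,(\hat y^B_i)^2\le\|\bar y\|^2,\qquad \mathbb E\,\|\hat y^B\|^2\le(n-d+1)\|\bar y\|^2 .$$

*Proof.* Let $N$ be $\hat A$ with $v$ appended as a column. For $i\in B$ we have $r_i^B(v)=0$. For $i\notin B$, the Schur complement formula gives $r_i^B(v)=\pm\det(N_{B+i})/\det(\hat A_B)$. Thus
$$\mu_w(B)\,r_i^B(v)^2=\det(N_{B+i})^2/Z .$$
The sum of $\det(N_U)^2$ over all $(d+1)$-sets $U$ is $\det(N^{\mathsf T}N)=Z\|Qv\|^2$. For fixed $i$, each $U$ arises at most once as $B+i$. Over all $i$, it arises at most $d+1$ times. This proves the first two bounds.

For a $(d-1)$-set $S$, let $m_S$ be the determinant of $\hat A_S$ with the row $c$ appended. For $i\in B$, Cramer's rule gives $\mu_w(B)(\hat y_i^B)^2=m_{B-i}^2/Z$. By Cauchy–Binet and the matrix determinant lemma,
$$\sum_S m_S^2=\det(\hat A^{\mathsf T}\hat A+c^{\mathsf T}c)-Z=Z\,c(\hat A^{\mathsf T}\hat A)^{-1}c^{\mathsf T}=Z\|\bar y\|^2 .$$
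For fixed $i$, each $S$ arises at most once as $B-i$. Over all $i$, it arises at most $n-d+1$ times. This proves the last two bounds. □

We measure the size of the basic solutions at $B$ by
$$R_B=\bigl(\|\hat s^B\|^2+\|\hat y^B\|^2\bigr)^{1/2}.$$

**Corollary 2.3.** *Suppose $c\ne0$. Then $R_B\ge\rho>0$ for every basis $B$, and $\mathbb E[1/R_B]\ge 1/(\sqrt n\,\rho)$.*

*Proof.* The first claim follows from (3) and $\bar y\neq0$. Since $d+1\le n$ and $n-d+1\le n$, Lemma 2.2 gives $\mathbb E R_B^2\le n\rho^2$. Apply Jensen's inequality to the convex function $t\mapsto t^{-1/2}$. □

### 2.3 Sampling by Walking along Lines

A *random pivot* with weights $w$ from a basis $B$ is the following step. Choose $j\in B$ uniformly. Then choose $i\in\{1,\dots,n\}$ with probability proportional to $(w_iT^B_{ij})^2$, and move to $B-j+i$. The number $T^B_{ij}$ is the slope of constraint $i$ along the line defined by $B-j$, with the line parametrized by $a_jx$.

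The role of Koltun's conductance bound is played here by the following weighted result.

**Theorem 2.4** (Anari, Liu, Oveis Gharan, Vinzant and Vuong [1]). *Let $\mu$ be a distribution on the $d$-subsets of $\{1,\dots,n\}$ whose generating polynomial $\sum_B\mu(B)\prod_{i\in B}z_i$ is log-concave on the positive orthant. Consider the chain that deletes a uniformly random element, leaving a set $S$, and then adds an element $i$ with probability proportional to $\mu(S+i)$. From any start in the support of $\mu$, this chain is within total variation distance $\xi$ of $\mu$ after $O(d\log(d/\xi))$ steps. The implied constant is absolute.*

From now on let
$$\xi=\frac1{1000\,n^2}.$$

**Corollary 2.5.** *There is an absolute constant $C$ with the following property. For all positive weights $w$ and any starting basis, the basis reached after $k=\lceil Cd\log n\rceil$ random pivots has a law within total variation distance $\xi$ of $\mu_w$.*

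*Proof.* The generating polynomial of $\mu_w$ is $Z^{-1}\det\bigl(\sum_i z_iw_i^2a_i^{\mathsf T}a_i\bigr)$. It is log-concave because $\log\det$ is concave on positive definite matrices. Since $|\det A_{B-j+i}|=|T^B_{ij}|\,|\det A_B|$, a random pivot is a step of the chain in Theorem 2.4. □

## 3 The Rescaled Arrangement Method

With fixed weights, the walk of Section 2.3 does not optimize anything: its transitions ignore $b$ and $c$. These enter only through the changes of the weights. Figure 1 gives the method. We call one pass through its loop a *round*.

```
RescaledArrangementMethod(A, b, c, starting basis B)

  w := (1, ..., 1)
  Repeat
      Make k random pivots with weights w
      R := sqrt( sum over i of (w_i s^B_i)^2 + (y^B_i / w_i)^2 )
          < The first sample supplies only a scale >

      Make k more random pivots with weights w
      If s^B >= 0 and y^B >= 0 Then Output(B) and Exit EndIf

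      r := 1 - W A (A_B)^(-1) (1/w_j : j in B)
          < Scaled slacks of B for the right-hand side (1/w_i) >
      For i := 1 to n
          delta_i := (w_i s^B_i - y^B_i / w_i) / R + (1 - 2 r_i) / (2n)
          t_i     := max(-1, min(1, delta_i / (16 n)))
          w_i     := w_i (2 - t_i) / (2 + t_i)
      EndFor
  EndRepeat
```

*Figure 1: The rescaled arrangement method.*

Let $B'$ and $B$ be the first and second samples of a round. In the notation of Section 2.2, the update is driven by the vector
$$\delta=\frac{\hat s^B-\hat y^B}{R_{B'}}+\frac{\mathbf 1-2r^B(\mathbf 1)}{2n}. \tag{4}$$
The first term raises the weight of a constraint that is violated or has a positive multiplier. It lowers the weight of a constraint that has positive slack or a negative multiplier. The second term is an unbiased estimate of the reflection of $\mathbf 1$ in the column space of $\hat A$, divided by $2n$. It provides progress when the first term provides little.

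We allow each new weight to be rounded by a factor between $(1+\xi)^{-1}$ and $1+\xi$. The weights can thus be floating point numbers with $O(\log n)$ significant bits. If $A_B^{-1}$ is maintained, a pivot or an update of the weights costs $O(nd)$ arithmetic operations. Each round also takes one square root.

## 4 Analysis of the Walk

### 4.1 Preliminaries

In Sections 4.1–4.3 we assume that (1) has a nondegenerate optimal basis $B^*$. In particular $c\ne0$. For weights $w$, put
$$p=Ws^*,\qquad q=W^{-1}y^*,\qquad z=p-q.$$
The vectors $p$ and $q$ are nonnegative and have disjoint supports. Our potential is
$$\Phi(w)=\sum_{i=1}^n\Bigl(w_is_i^*+\frac{y_i^*}{w_i}\Bigr)=\langle\mathbf 1,p+q\rangle=\sum_{i=1}^n|z_i| .$$
Initially it equals $\Phi_0$. The method does not know $\Phi$. Nevertheless, the inner products of $z$ with the means of both terms in (4) can be computed exactly.

**Lemma 4.1.** *For all positive weights,*
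$$\langle\bar s-\bar y,\ z\rangle=\rho^2,\qquad \langle\mathbf 1-2Q\mathbf 1,\ z\rangle=\Phi-2\langle\mathbf 1,\bar s+\bar y\rangle\ \ge\ \Phi-2\sqrt n\,\rho .$$

*Proof.* Applying (3) to $B^*$ gives $Qp=\bar s$ and $Pq=\bar y$. Hence $\langle\bar s,p\rangle=\|\bar s\|^2$ and $\langle\bar y,q\rangle=\|\bar y\|^2$. The cross terms cancel by complementary slackness:
$$\langle\bar s,q\rangle+\langle\bar y,p\rangle=\langle Qp,q\rangle+\langle Pp,q\rangle=\langle p,q\rangle=0 .$$
This proves the first identity.

For the second, use $\mathbf 1-2Q\mathbf 1=-(\mathbf 1-2P\mathbf 1)$ to get
$$\langle\mathbf 1-2Q\mathbf 1,\,p\rangle=\langle\mathbf 1,p\rangle-2\langle\mathbf 1,\bar s\rangle,\qquad \langle\mathbf 1-2Q\mathbf 1,\,-q\rangle=\langle\mathbf 1,q\rangle-2\langle\mathbf 1,\bar y\rangle .$$
Add the two equations. Since $\bar s$ and $\bar y$ are orthogonal, $\|\bar s+\bar y\|=\rho$. The inequality now follows from Cauchy–Schwarz. □

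### 4.2 Contraction

We first treat ideal samples.

**Lemma 4.2.** *Let $B'$ and $B$ be independent with law $\mu_w$, and define $\delta$ by (4). Then*
$$\mathbb E\langle\delta,z\rangle\ge\frac{\Phi}{2n},\qquad\text{and}\qquad \mathbb E\,\delta_i^2\le4\quad\text{for every } i.$$

*Proof.* By independence, Lemma 2.1, Lemma 4.1 and Corollary 2.3,
$$\mathbb E\langle\delta,z\rangle\ \ge\ \mathbb E\Bigl[\frac1{R_{B'}}\Bigr]\rho^2+\frac{\Phi-2\sqrt n\,\rho}{2n}\ \ge\ \frac{\rho}{\sqrt n}+\frac{\Phi}{2n}-\frac{\rho}{\sqrt n}=\frac\Phi{2n}.$$

The vectors $\hat s^B$ and $\hat y^B$ have disjoint supports, so Lemma 2.2 gives $\mathbb E(\hat s_i^B-\hat y_i^B)^2\le\rho^2$. The same lemma gives $\mathbb E\,r_i^B(\mathbf 1)^2\le n$. Since $R_{B'}\ge\rho$ always, the triangle inequality in $L^2$ yields
$$(\mathbb E\,\delta_i^2)^{1/2}\le1+\frac{1+2\sqrt n}{2n}\le2 .$$
The last step uses $n\ge2$. □

The entries of $\delta$ can be very large, which is why the method truncates them. The next proof absorbs the truncation into the second moment.

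**Lemma 4.3.** *Let a round start with any positive weights $w$ and any basis, and let $w^+$ be the weights computed from its two samples. Then*
$$\mathbb E\,\Phi(w^+)\le(1-\gamma)\,\Phi(w),\qquad \gamma=\frac1{120\,n^2}.$$

*Proof.* Let $\varphi(t)=(2-t)/(2+t)$, so that $1/\varphi(t)=\varphi(-t)$. Write $[x]=\max(-1,\min(1,x))$. We claim that for every real $x$,
$$\varphi([x])\le1-x+x^2. \tag{5}$$
For $|x|\le1$ this holds because $\varphi(x)=1-x+x^2/(2+x)$. For $x>1$ the left side is $1/3$ and the right side exceeds $1$. For $x<-1$ the left side is $3$ and the right side exceeds $3$.

Put $\eta=1/(16n)$, and let $\sigma_i$ be the sign of $z_i$. Let $F$ be the new potential before rounding. The update multiplies $p_i$ by $\varphi([\eta\delta_i])$ and $q_i$ by $\varphi([-\eta\delta_i])$. By (5),
$$F=\sum_i|z_i|\,\varphi([\eta\sigma_i\delta_i])\ \le\ \Phi-\eta\langle\delta,z\rangle+\eta^2\sum_i|z_i|\,\delta_i^2 .$$
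For ideal samples, Lemma 4.2 therefore gives
$$\mathbb E F\le\Bigl(1-\frac{\eta}{2n}+4\eta^2\Bigr)\Phi=\Bigl(1-\frac1{64n^2}\Bigr)\Phi .$$

Now apply Corollary 2.5 to the first sample, and to the second sample conditionally on the first. The actual pair $(B',B)$ is within total variation distance $2\xi$ of an ideal pair. Since $0\le F\le3\Phi$, this raises $\mathbb E F$ by at most $6\xi\Phi$. Rounding multiplies the potential by at most $1+\xi$. Altogether,
$$\mathbb E\,\Phi(w^+)\le(1+\xi)\Bigl(1-\frac1{64n^2}+6\xi\Bigr)\Phi\le\Bigl(1-\frac1{64n^2}+7\xi\Bigr)\Phi\le(1-\gamma)\Phi .\qquad\square$$

### 4.3 Termination

A small potential forces the stationary distribution onto the optimal basis.

**Lemma 4.4.** *If $\Gamma\Phi(w)^2\le2$, then $\mu_w(B^*)\ge3/4$.*

*Proof.* The matrix $\hat A\hat A_{B^*}^{-1}$ is the identity on the rows of $B^*$. Its other rows form the matrix $\hat T$ with entries
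$$\hat T_{ij}=\frac{w_i}{w_j}\,T^*_{ij}=\frac{T^*_{ij}}{s_i^*y_j^*}\,p_iq_j\qquad(i\notin B^*,\ j\in B^*).$$
Its Frobenius norm thus satisfies
$$\|\hat T\|_F\le\Gamma\|p\|\,\|q\|\le\Gamma\Phi^2/4\le1/2 .$$
It follows that
$$\frac1{\mu_w(B^*)}=\det(I+\hat T^{\mathsf T}\hat T)\le\exp\bigl(\|\hat T\|_F^2\bigr)\le e^{1/4}<\frac43 .\qquad\square$$

**Theorem 4.5.** *Let (1) have real data, a constraint matrix of rank $d<n$, and a nondegenerate optimal basis $B^*$. Define $L$ by (2). From any starting basis, the method of Figure 1 outputs $B^*$ after an expected number of*
$$O(n^2L)\ \text{rounds},\qquad O(n^2d\log n\cdot L)\ \text{pivots}.$$
*For $0<\beta<1$, it stops within $O(n^2(L+\log(1/\beta)))$ rounds with probability at least $1-\beta$. The bounds on rounds also hold if the walk is moved to an arbitrary basis between rounds.*

*Proof.* For the analysis, let the method continue after it finds $B^*$. Let $\Phi_t$ be the potential after $t$ rounds, and let $\tau$ be the first round whose second sample is $B^*$.

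By Lemma 4.3, $(\Phi_t)$ is a nonnegative supermartingale and $\mathbb E\Phi_t\le e^{-\gamma t}\Phi_0$. The maximal inequality for nonnegative supermartingales gives
$$\Pr\bigl[\Gamma\Phi_m^2>2\text{ for some }m\ge t\bigr]\le\sqrt{\Gamma/2}\;\Phi_0\,e^{-\gamma t}\le e^{L/2-\gamma t}.$$

Consider a round that starts with $\Gamma\Phi^2\le2$. By Lemma 4.4 and Corollary 2.5, its second sample is $B^*$ with conditional probability at least $3/4-\xi\ge1/2$. Hence the probability that rounds $t+1,\dots,2t$ all start in this way and all fail is at most $2^{-t}$. Therefore
$$\Pr[\tau>2t]\le e^{L/2-\gamma t}+2^{-t}.$$
Since $1/\gamma=120n^2$ and $L\ge\log2$, both bounds on the number of rounds follow. Each round makes $2k=O(d\log n)$ pivots.

Lemma 4.3 and Corollary 2.5 hold for every starting basis, which proves the last assertion. □

The method does not need to know $L$. For integer data it runs in expected polynomial time in the bit model. Indeed, after $t$ rounds the rounded weights have $O(t+\log n)$ bits, the square root is needed only to polynomially many bits, and $\tau$ has an exponential tail.

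### 4.4 Degenerate and Infeasible Programs

Now let $A$, $b$ and $c$ be integral. Let $\Delta\ge1$ be a given integer bounding the absolute values of all subdeterminants of $A$; Hadamard's inequality supplies one. Let $M\ge2$ bound the absolute values of the entries of $b$ and $c$.

A sequence of pivots follows lines of the original arrangement, whichever right-hand side and objective were used to compute the weights. We may therefore compute the weights from perturbed data.

**Lemma 4.6.** *Suppose that (1) has an optimal solution. Let $\theta=1/(2\Delta+1)$, and put*
$$\tilde b_i=b_i+\theta^i,\qquad \tilde c=c+\sum_{i=1}^n\theta^ia_i .$$
*Then the program $(A,\tilde b,\tilde c)$ has a nondegenerate optimal basis, and this basis is optimal for (1). The parameter (2) of the perturbed program is $O(n\log(2\Delta)+\log M)$.*

*Proof.* The perturbation preserves primal and dual feasibility, so the new program has an optimal basis $B$. Write $T=T^B$. Its perturbed slacks and multipliers are
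$$\tilde s_i=s^B_i+\theta^i-\sum_{j\in B}T_{ij}\theta^j\quad(i\notin B),\qquad \tilde y_j=y_j^B+\theta^j+\sum_{i\notin B}T_{ij}\theta^i\quad(j\in B).$$
After multiplication by $|\det A_B|$, each is a nonzero integer polynomial in $\theta$ of degree at most $n$. Its nonconstant coefficients are at most $\Delta$ in absolute value.

If the lowest nonzero term has degree $m$, the higher terms sum to at most $\Delta\theta^{m+1}/(1-\theta)=\theta^m/2$ in absolute value. So the polynomial has the sign of its lowest term, and its absolute value is at least $\theta^n/2$.

Since $B$ is optimal for the perturbed program, all these $\tilde s_i$ and $\tilde y_j$ are at least $\theta^n/(2\Delta)$. Their constant terms $s_i^B$ and $y_j^B$ are nonnegative, so $B$ is optimal for (1). Finally, $|T_{ij}|\le\Delta$, and each $\tilde s_i$ and $\tilde y_j$ is at most $(d+1)\Delta M+1$. Substituting in (2) gives the bound. □

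Call a basis $B$ a *certificate* if one of the following holds.

- $s^B\ge0$. Then $x^B$ is a feasible vertex.
- Some $i$ has $s_i^B<0$ and $T^B_{ij}\le0$ for all $j\in B$. Then the system is infeasible, because any $x$ satisfying the constraints in $B$ has
$$a_ix=\sum_{j\in B}T^B_{ij}\,a_jx\ \ge\ a_ix^B>b_i .$$

We also use the theorem of Frank and Tardos [22]. Given $v\in\mathbb Q^m$ and a positive integer $N$, their polynomial algorithm finds $\bar v\in\mathbb Z^m$ with $\|\bar v\|_\infty\le2^{4m^3}N^{m(m+2)}$, such that $\langle v,u\rangle$ and $\langle\bar v,u\rangle$ have the same sign for every integer vector $u$ with $\|u\|_1\le N-1$.

**Theorem 4.7.** *Let (1) have integer data and a constraint matrix of rank $d<n$, with $\Delta$ and $M$ as above. Put $\Lambda=n\log(2\Delta)+\log M$. The following hold from any starting basis.*

*(i) If (1) has an optimal solution, the method of Figure 1, run on the data of Lemma 4.6, finds an optimal basis of (1) in $O(n^2d\log n\cdot\Lambda)$ expected pivots.*

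*(ii) Whether or not the constraints are feasible, interleaving at most $n$ runs of the method in a single walk finds a certificate in $O(n^3d\log n\cdot\Lambda)$ expected pivots.*

*(iii) After Frank–Tardos preprocessing of $b$ and $c$, both statements hold with $\Lambda=n^3+n^2\log(n\Delta)$, independently of $b$ and $c$.*

*Proof.* Part (i) follows from Lemma 4.6 and Theorem 4.5.

For (ii), number the constraints so that the starting basis is $B_0=\{1,\dots,d\}$. Let $\mathcal P_0$ be the program with all $n$ constraints and objective $0$. For $d<m\le n$, let $\mathcal P_m$ maximize $-a_mx$ subject to the first $m-1$ constraints.

If the system is feasible, then $\mathcal P_0$ has an optimal solution, and each of its optimal bases is a certificate.

Otherwise, let $m$ be the least index for which the first $m$ constraints are infeasible. Then $m>d$, since $A_{B_0}$ is invertible. The program $\mathcal P_m$ is feasible, and $a_mx>b_m$ on its feasible region, so it has an optimal solution. For each of its optimal bases $B$ we have $s^B_m<0$. Also $-a_m$ is a nonnegative combination of the rows in $B$, which means that $T^B_{mj}\le0$ for all $j\in B$. So $B$ is again a certificate.

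The program $\mathcal P_{d+1}$ has only the basis $B_0$, which we test directly. Perturb each of the other programs as in Lemma 4.6, keep separate weights for each, and give each one round in turn. Before each round, return to $B_0$ by at most $d$ pivots, using basis exchange. Test the second sample of each round for being a certificate of the original system, and stop only when this test succeeds.

The proof of Lemma 4.6 shows that every basis of a perturbed program has nonzero multipliers. Thus $R>0$, and all rounds are well defined even for programs with no optimum. The objectives have entries at most $\Delta$ in absolute value. By Theorem 4.5, the program identified above reaches its optimal basis after $O(n^2\Lambda)$ of its own rounds in expectation. This proves (ii).

For (iii), apply the Frank–Tardos algorithm to $b$ and to $c$ with $N=(d+1)\Delta+1$. For every basis $B$, each entry of $\det(A_B)\,s^B$ is an integer linear form in $b$ whose coefficient vector has $\ell_1$-norm at most $N-1$. The same holds for each entry of $\det(A_B)\,y^B$ as a form in $c$. Hence all signs of slacks and multipliers are preserved, and with them the optimal bases and the certificates. The new data satisfy $\log M=O(n^3+n^2\log(n\Delta))$. □

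In particular, the expected number of pivots is bounded by a polynomial in $n$ alone whenever the entries of $A$ have bit length polynomial in $n$. This is the class of combinatorial linear programs considered by Tardos [23].

## 5 Open problems

1. **A strongly polynomial walk.** The method changes each weight by at most a constant factor per round. Can longer steps, chosen from the visited vertices, remove the dependence on $L$ for arbitrary real data?
2. **Monotone walks.** Koltun's method improves one fixed objective at every step. Is there a polynomial method whose long stretches between rescalings are all monotone runs of his method, with the rescalings determined by the visited vertices?
3. **Using signs only.** For totally unimodular $A$, a random pivot depends only on the weights and on which tableau entries are nonzero. The update (4) still uses the magnitudes of slacks and multipliers. Is there an update with a polynomial bound that uses only their signs?
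4. **Improving the bound.** Lemma 4.2 loses a factor because $R_{B'}$ estimates $\rho$ only roughly. Can a comparably simple rule bring the number of rounds down to $O(nL)$?
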